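# Stochastic approximation of the global mode of a multivariate density

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Estimation of the mode, recursive estimation, stochastic approximation, strong consistency, rate of convergence, Lie brackets.

*AMS subject classifications:* Primary 62L20; secondary 62G05, 62G20, 93B05.

## ABSTRACT

Let $X_1,X_2,\ldots$ be independent with an unknown, possibly multimodal density $f$ on $\mathbb R^d$. We study recursions $Z_{n+1}=Z_n+\psi_n(X_n-Z_n)$ whose functions $\psi_n$ are chosen without looking at the data, so that the estimate is the only record of the past. One such recursion converges almost surely to a global mode of every Hölder density, and of every uniformly continuous density with a unique global mode. More generally, on a translation invariant class of densities with $\int f\log^+f<\infty$, every consistently estimable location parameter is the almost sure limit of such a recursion.

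Rates are obtained for steps of size $O(n^{-1/2})$ and for smooth, rapidly decreasing densities with nondegenerate critical points, radially decreasing tails and one global mode. For any given $a<1/4$, a randomized choice of the $\psi_n$ gives the almost sure rate $n^{-a}$. Conversely, let $a>1/4$ if $d=1$ and $a>3/8$ if $d\ge2$. A recursion with this rate for all unimodal densities of the class, from all starting points, can be trapped by a false peak of some other density of the class. Thus $1/4$ is the exact exponent on the line.

## 1. INTRODUCTION

This paper deals with the estimation of a global mode of a density $f$ on $\mathbb R^d$ when the independent observations $X_1,X_2,\ldots$ are seen once and cannot be stored. The recursive estimates in the literature are of two kinds.

Those of the first kind are stochastic approximations. They have the form

$$Z_{n+1}=Z_n+\psi_n(X_n-Z_n),\qquad n\ge1, \tag{1}$$

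where $\psi_n$ is typically a multiple of the gradient of a kernel. This line goes back to Fritz (1973) and Mizoguchi and Shimura (1976). Tsybakov (1990) obtained the optimal rate at a smooth nondegenerate peak, with an exponent that tends to $1/2$ as the smoothness increases. These procedures are local: they climb a hill, which need not be the highest one.

Those of the second kind keep more than the estimate. To handle any number of peaks, Devroye (1979) stores a challenger next to the current estimate and accumulates density estimates at both points. He proves that $f(Z_n)\to\max f$ almost surely for Lipschitz $f$. The global procedures of Yakowitz (1993) and Dippon and Fabian (1994) for regression functions also use auxiliary statistics, and the estimates of Abraham, Biau and Cadre (2003) and Arias-Castro, Qiao and Zheng (2022) use the stored sample.

Is the extra memory necessary? There are reasons to think so. The expected step in (1) is linear in $f$, while the mode is neither the minimizer of a fixed expected loss nor the root of a fixed estimating equation (Heinrich 2014; Dearborn and Frongillo 2020). Also, (1) commutes with translations, so the rule cannot read information hidden in the digits of $Z_n$. The usual way to make a stochastic approximation global is annealing (Kushner 1987; Gelfand and Mitter 1991; Maryak and Chin 2008). It gives convergence in probability under smoothness and growth conditions, and it uses a logarithmically slow cooling schedule.

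We show that the extra memory is not needed for strong consistency (Section 2), for the mode or for essentially any other location parameter (Section 3). It is not needed for a polynomial rate either. However, for recursions with small steps the best rate is then lost, and for $d=1$ we find the exact exponent (Section 4).

The constructions send $Z_n$ around small closed loops, so that its net motion follows Lie brackets of the mean steps. This device comes from control theory. Dürr et al. (2013) use it to recover a gradient in extremum seeking, and Abdelgalil, Krstic and Poveda (2026) combine it with Brownian dithering. Li and Khaneja (2009) and Agrachev, Baryshnikov and Sarychev (2016) use it to steer a parametrized family of systems approximately with a single input. In our problem the parameter is the unknown distribution, the target depends on it, and the fields are observed with noise. The idea that a time-varying rule can stand in for memory is found in Cover (1969).

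## 2. ESTIMATION OF THE MODE WITHOUT A CHALLENGER

Let $K(x)=\exp(-|x|^2/2)$, let $e_1,\ldots,e_d$ be the coordinate vectors, and put $E=\{0,\pm e_1,\ldots,\pm e_d\}$. Fix positive gains with

$$\sum\gamma_n=\infty,\qquad\sum\gamma_n^2<\infty. \tag{2}$$

We consider the following special case of (1):

$$Z_{n+1}=Z_n+\gamma_n\{\alpha_nK(X_n-Z_n)+\beta_n\},\qquad\alpha_n,\beta_n\in E. \tag{3}$$

THEOREM 1. *There are deterministic sequences $\alpha_n,\beta_n$, depending only on $d$ and the gains, with the following property. Suppose that $f$ is Hölder continuous, with any exponent and constant, or that $f$ is uniformly continuous and has a unique global mode. Then, for every starting point, the sequence (3) converges almost surely to a global mode of $f$.*

*Remarks.* (1) There is no condition on the tails of $f$ or on the number of its local peaks. In the Hölder case the global mode need not be unique, and $Z_n$ still converges.

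(2) The bandwidth is fixed and the steps tend to zero. The estimate walks out of a false peak, if necessary across a region where $f$ vanishes.

(3) To see the mechanism, take $d=1$. Follow the mean field $K*f$ for a time $s$, then the constant field $1$, and then the negatives of these two in the same order. The net displacement is about $-s^2(K*f)'$. Loops made of such loops give displacements that are polynomials in $f$, and these polynomials can approximate the direction of the mode.

(4) Theorem 1 is an existence theorem. It gives no rate, and the sequences in its proof are not meant for practical use.

## 3. A GENERALIZATION

Let $\mathcal F$ be a class of densities that is closed under translation. A *location parameter* is a map $\theta:\mathcal F\to\mathbb R^d$ with $\theta(f(\cdot-x))=\theta(f)+x$.

THEOREM 2. *Assume (2), and assume that $\int f\log^+f<\infty$ for all $f\in\mathcal F$. For a location parameter $\theta$ the following are equivalent.*

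(i) *There are Borel functions $T_n$ such that $T_n(X_1,\ldots,X_n)\to\theta(f)$ in probability for all $f\in\mathcal F$.*

(ii) *There are deterministic $\alpha_n,\beta_n\in E$ such that (3) converges almost surely to $\theta(f)$ for all $f\in\mathcal F$ and all starting points.*

*Examples.* The Hodges–Lehmann centre, the midpoint of the shortest half and the Tukey median are defined through nonlinear operations on the distribution. On any class as above where they are unique and consistently estimable, each of them is the limit of a recursion (3).

## 4. THE RATE OF CONVERGENCE

We return to the general form (1), with Borel functions $\psi_n$. The sequence $\{\psi_n\}$ is called the *schedule*. In this section it may be drawn at random, independently of the data, and probabilities then refer to both sources of randomness. The recursion has *small steps* if

$$\sup_u|\psi_n(u)|\le Cn^{-1/2} \tag{4}$$

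for a constant $C$. For example, (3) has small steps whenever the gains satisfy (2) and are nonincreasing.

Let $\mathcal S$ be the class of densities $f$ such that

- $f$ is infinitely differentiable, and $f$ and all its derivatives decrease faster than every power of $|x|$;
- the Hessian is nonsingular at every critical point;
- $x\cdot\nabla f(x)<0$ for all large $|x|$;
- $f$ has a unique global mode $\theta(f)$.

Such a density has finitely many critical points. We call it *unimodal* if it has only one. The class contains every finite normal mixture with nondegenerate critical points and one global mode.

THEOREM 3. *For every $d$ and every $a<1/4$ there is a recursion (1), with small steps and a random schedule, such that*

$$|Z_n-\theta(f)|=O(n^{-a})\quad\text{almost surely} \tag{5}$$

*for all $f\in\mathcal S$ and all starting points.*

THEOREM 4. *Let $a>1/4$ if $d=1$, and let $a>3/8$ if $d\ge2$. Suppose that a recursion (1) with small steps satisfies (5) for all unimodal $f\in\mathcal S$ and all starting points. Then there are a density in $\mathcal S$ and a starting point for which, with positive probability, $Z_n$ converges to a local maximum that is not global.*

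*Remarks.* (1) Let $a^*(d)$ be the supremum of the exponents that recursions with small steps attain in (5) on all of $\mathcal S$ and from all starting points. Then

$$a^*(1)=\tfrac14,\qquad\tfrac14\le a^*(d)\le\tfrac38\quad(d\ge2).$$

We do not know the value for $d\ge2$.

(2) On $\mathcal S$, the maximizer of a kernel density estimate of high order attains any exponent below $1/2$. So do kernel gradient recursions at a single peak. Theorem 4 shows that a recursion of the form (1) with small steps cannot be both that fast and global, however its kernels, gains and bandwidths are chosen.

(3) The number $1/4$ has a simple explanation. A unit displacement takes $s^{-2}$ loops of side $s$, hence a path of length $1/s$. Covering this path with $n$ observations leaves noise of order $1/(s\sqrt n)$. The size of the loops and the noise balance at $s=n^{-1/4}$.

## 5. PROOFS

The letters $c,C$ denote positive constants that may change from line to line. We put $\rho(u)=u/\sqrt{1+|u|^2}$. The bracket of two vector fields is $[V,W]=(DW)V-(DV)W$.

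We use the classical commutator formula (see Mauhart and Michor 1992). Following $V,W,-V,-W$ for a time $s$ each maps $z$ to $z+s^2[V,W](z)+O(s^3)$. More generally, for a bracket $U$ of $k$ fields, a fixed product of their flows with times $\pm s$ maps $z$ to $z+s^kU(z)+O(s^{k+1})$. The remainder depends only on bounds for finitely many derivatives of the fields.

### Consistency

Let $\mathcal M$ be the set of measures on $\mathbb R^d$ of mass at most one. It is compact in the vague topology. For $\nu\in\mathcal M$ let $\nu_z$ be the image of $\nu$ under $x\mapsto x-z$. For a continuous function $H$ of $k$ vector arguments that vanishes at infinity, write

$$\langle H\rangle(z,\nu)=\int H(x_1-z,\ldots,x_k-z)\,\nu(dx_1)\cdots\nu(dx_k).$$

The mean steps available in (3) include the positive and negative multiples of the *generators* $e_i$ and $\langle K\rangle e_i$. Let $\mathcal L$ be the Lie algebra they generate, with brackets taken in the variable $z$. Every $z$-derivative of a member of $\mathcal L$ is bounded uniformly in $(z,\nu)$.

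LEMMA 1. *If $F:\mathcal M\to\mathbb R^d$ is continuous, then $F(\nu_z)$ is a limit of members of $\mathcal L$, uniformly in $(z,\nu)$.*

*Proof.* By the Stone–Weierstrass theorem it suffices to approximate $\langle H\rangle e$, where $e$ is a coordinate vector. Brackets with the constant fields show that $\langle\phi\rangle e\in\mathcal L$ for every partial derivative $\phi$ of $K$. Let $D_l$ denote differentiation of the $l$th argument in the direction $e$. If $G$ has $j$ arguments, then

$$[\langle G\rangle e,\langle\phi\rangle e]=\langle(D_1+\cdots+D_j-D_{j+1})(G\otimes\phi)\rangle e.$$

Hence $\mathcal L$ contains $\langle H\rangle e$ for every partial derivative $H$ of

$$H_0=\prod_{j=1}^{k-1}(D_1+\cdots+D_j-D_{j+1})\,K^{\otimes k}.$$

Suppose that a finite signed measure $\mu$ on $\mathbb R^{dk}$ annihilates all these derivatives. The real analytic function $y\mapsto\int H_0(x+y)\,\mu(dx)$ then vanishes to infinite order at $0$, and so vanishes identically. The Fourier transform of $H_0$ is nonzero on a dense set, and that of $\mu$ is continuous. Thus $\mu=0$.

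By the Hahn–Banach theorem, the derivatives of $H_0$ span a dense subspace of the continuous functions vanishing at infinity. Since $|\langle H\rangle|\le\sup|H|$, the lemma follows. Q.E.D.

LEMMA 2. *Let $F:\mathcal M\to\mathbb R^d$ be continuous, let $\varepsilon>0$, and let $n_0$ be an index. There are integers $n_1>n_0$ and $L\ge1/\varepsilon$, and a choice of $\alpha_n,\beta_n$ for $n_0\le n<n_1$, with the following property. For every law $\nu$ of the data and every value of $Z_{n_0}$, with probability at least $1-\varepsilon$ there are points $z_0=Z_{n_0},z_1,\ldots,z_L$ such that*

$$z_{j+1}=z_j+L^{-1}\{F(\nu_{z_j})+r_j\},\qquad|r_j|\le\varepsilon,$$

*each $Z_n$ with $n_0\le n\le n_1$ is within $\varepsilon$ of some $z_j$, and $|Z_{n_1}-z_L|\le\varepsilon$.*

*Proof.* By Lemma 1, choose $V\in\mathcal L$ within $\varepsilon/2$ of $F(\nu_z)$. It is a linear combination of brackets of generators, and we may take the coefficients positive by changing signs of generators. For a bracket of length $k$ with coefficient $b$, apply the commutator formula with $s=(b/L)^{1/k}$.

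Performing these products of flows one after another maps $z$ to $z+V(z,\nu)/L+o(1/L)$ along a path of length $o(1)$, uniformly in $(z,\nu)$. Fix a large $L$ and repeat this operation $L$ times. We obtain a finite list of signed generators and durations that does not depend on $(z,\nu)$, and whose exact flow provides the points $z_j$.

Now take $\alpha_n=\beta_n=0$ until $\sum_{i\ge n}\gamma_i^2$ is as small as we wish. Then give each item of the list a block of consecutive indices whose gains add up to its duration, within one gain. This is possible by (2). By Kolmogorov's inequality for martingales, the accumulated noise is uniformly as small as we wish, with probability at least $1-\varepsilon$. The generators are bounded and uniformly Lipschitz, so Gronwall's lemma shows that $Z_n$ then stays within $\varepsilon/2$ of the exact flow. Q.E.D.

LEMMA 3. *Under condition (i) of Theorem 2 there are continuous maps $F_k$ from $\mathcal M$ to the unit ball such that, if $\nu$ has density $f\in\mathcal F$,*

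$$\sup_{|z|\le k^2}|F_k(\nu_z)-\rho(\theta(f)-z)|\to0. \tag{6}$$

*Proof.* By Lusin's theorem, $T_j$ agrees with a continuous function outside a set of Lebesgue measure $e^{-j^3}$. The probability of this set is at most $jP\{f(X_1)>e^j\}+e^{j^2-j^3}$, which tends to zero because $\int f\log^+f<\infty$. So we may assume that $T_j$ is continuous. Put

$$S_j(x_0,\ldots,x_j)=x_0+T_j(x_1-x_0,\ldots,x_j-x_0),\qquad G_j(\nu)=\int\rho(S_j)\,d\nu^{j+1}.$$

Conditioning on the first argument shows that $S_j$ is also consistent. It commutes with translations, so $G_j(\nu_z)\to\rho(\theta(f)-z)$ uniformly in $z$. Define $G_j$ for real $j\ge1$ by linear interpolation.

Let $\chi_k$ be continuous, with compact support and values in $[0,1]$, and equal to one on $\{|x|\le2k^2\}$. Set

$$u_k(\nu)=1-\int\chi_k\,d\nu,\qquad J_k(\nu)=\max\{1,(u_k(\nu)+1/k)^{-1/2}\},\qquad F_k(\nu)=G_{J_k(\nu)}(\chi_k\nu).$$

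Then $F_k$ is continuous on $\mathcal M$. For a probability measure $\nu$, it differs from $G_{J_k(\nu)}(\nu)$ by at most $(J_k(\nu)+1)u_k(\nu)$.

If $|z|\le k^2$, then $u_k(\nu_z)\le P\{|X_1|>k^2\}$. Hence $J_k(\nu_z)\to\infty$ and $J_k(\nu_z)u_k(\nu_z)\to0$ uniformly in such $z$, which gives (6). Q.E.D.

*Proof of Theorem 2.* Clearly (ii) implies (i). Assume (i), and build the schedule in consecutive stages. Stage $k$ is given by Lemma 2 with $F=F_k$ and $\varepsilon=2^{-k}$. By the Borel–Cantelli lemma, almost surely the conclusion of Lemma 2 holds at all late stages.

Each late stage moves the estimate by at most $2$, so eventually stage $k$ takes place inside $\{|z|\le k^2\}$. By (6) and Gronwall's lemma, the estimate then follows, within $o(1)$, a solution of $y'=\rho(\theta-y)$ on $[0,1]$.

Along such a solution $|y-\theta|$ is nonincreasing, and in unit time it falls from $r$ by at least $c\min(r,1)$. The errors $r_k$ at the beginnings of the stages therefore satisfy

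$$r_{k+1}\le r_k-c\min(r_k,1)+o(1).$$

Thus $r_k\to0$, and $Z_n\to\theta$. Q.E.D.

*Proof of Theorem 1.* The densities in question form a translation invariant class. They are bounded and vanish at infinity, so their sets of global modes are compact and nonempty. By Theorem 2 it suffices to select one global mode in an equivariant and estimable way.

Let $b=b(f)$ be the vector whose $i$th coordinate solves $\mathbb E\arctan(X^{(i)}-b^{(i)})=0$. Its empirical version satisfies $b_n-b=O_P(n^{-1/2})$. Let $f_n$ be the kernel estimate with the uniform kernel on a cube and bandwidth $n^{-1/(4d)}$. The empirical distribution function has uniform error $O_P(n^{-1/2})$ (Kiefer 1961), so $\sup|f_n-\mathbb Ef_n|=O_P(n^{-1/4})$. Consequently

$$\Delta_n=\sup_x|f_n(x+b_n)-f(x+b)|$$

tends to zero in probability, and $\Delta_n=o_P(1/\log n)$ in the Hölder case.

Let $A$ be the set of global maximizers of $f(\cdot+b)$, and put

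$$A_n=\{x:f_n(x+b_n)\ge\sup f_n-1/\log n\}.$$

Enumerate the closed dyadic cubes. For a nonempty set $B$, take the first unit cube that meets $B$, then the first of its $2^d$ subcubes that meets $B$, and so on. Let $s(B)$ be the common point of these cubes. It lies in the closure of $B$. The location parameter $\theta(f)=b+s(A)$ is thus a global mode, and we estimate it by $b_n+s(A_n)$.

With probability tending to one, $A_n$ lies in any given neighbourhood of $A$. This settles the case of a unique mode. In the Hölder case we also have $A\subset A_n$ with probability tending to one. A given closed cube then meets $A_n$ if and only if it meets $A$, again with probability tending to one. Hence any fixed number of the selected cubes agree with probability tending to one, and $s(A_n)\to s(A)$ in probability. Q.E.D.

### The upper bound

Fix $a<a'<1/4$ and a small $\eta>0$, to be chosen below. *Epoch* $k$ consists of the indices $2^k\le n<2^{k+1}$. In this epoch put

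$$N=2^k,\quad R=\lceil N^\eta\rceil,\quad s=1/\lceil N^{1/4}\rceil,\quad\delta=N^{-a'},\quad\ell=\lfloor\log k\rfloor.$$

We write $x\preceq y$ if $|x|\le R^cy$ for all large $k$, where $c$ depends only on $d$. How large $k$ must be may depend on $f$ and $\eta$.

Enumerate countable dense sets of matrices $M$, unit vectors $e$ and vectors $v$. In epoch $k$ we allow those among the first $\ell$ of each list whose norm is at most $\ell$. A *move* consists in following one of these fields:

(a) $M\nabla f$, for time $1$;

(b) $\pm\delta e$, for time $1$;

(c) $(\partial_ef)e$, for a time $\tau\in\{1,\ldots,k^2\}$;

(d) $\{f(z)-f(z+v)\}(\partial_ef)(z)\,e$, for a time $\tau\in\{1,\ldots,k^2\}$.

A *program* is a sequence of at most $\ell$ moves. There are $\exp\{O(\log^2k)\}$ programs. *Homing* consists in following $\nabla f+\delta\omega$ for time $\lceil R/\delta\rceil$, where $\omega(z)=\mathbb E\rho(X-z)$.

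LEMMA 4. *There is a constant $c_0=c_0(d)$ such that the following holds for small $\eta$, with $\varepsilon=R^{c_0}s$. Homing and each move can be assigned a block of at most $N/R^3$ functions $\psi\preceq N^{-3/4}$ that do not depend on $f$. Let $f\in\mathcal S$, let $k$ be large, and let $V$ be the field to be followed. From any starting point, with probability at least $1-e^{-R}$, there is a Lipschitz path $y$ issuing from that point such that*

$$|y'-V(y)|\le\varepsilon\quad\text{a.e.}, \tag{7}$$

*all iterates of the block are within $\varepsilon$ of the path, and the iterate corresponding to each integer time $t$ is within $\varepsilon$ of $y(t)$.*

*For type (d), (7) is asserted only while $|y|\le R$, and $|y'|\le C$ elsewhere. A shorter move of type (c) or (d) is an initial part of the longest one.*

*Proof.* All our functions will satisfy $\psi\preceq N^{-3/4}$. Let $\zeta_n$ be the $n$th step minus its conditional mean. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-e^{-R}$,

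$$\text{every sum of }l\text{ consecutive }\zeta_n\text{ in the block is}\preceq\sqrt l\,N^{-3/4}. \tag{8}$$

We work on this event. It suffices to find a subsequence $z_j$ of the iterates, with intermediate iterates at distance $\preceq s$, such that

$$z_{j+1}=z_j+h\{\tilde V(z_j)+r_j\}+\Delta_j,\qquad h\preceq s,\quad r_j\preceq s. \tag{9}$$

Here $1/h$ is an integer, $\Delta_j$ is the sum of the intervening $\zeta_n$, and $\tilde V$ is a suitable approximation of $V$ whose size and Lipschitz constant are $\preceq1$. Indeed, by (8) the partial sums of the $\Delta_j$ are $\preceq s$. We may then let $y$ interpolate the points $z_j-\sum_{i<j}\Delta_i$ linearly at the times $jh$.

*Homing and types (a)–(c).* Let $G$ be an even Schwartz function whose Fourier transform is one near the origin, and put $G_R(u)=R^dG(Ru)$. Then $-\mathbb E\nabla G_R(X-z)=\nabla f(z)+O(1/N)$ uniformly in $z$. So $V(z)=\mathbb E\phi(X-z)+O(1/N)$ for a known function $\phi\preceq1$.

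Take $\psi=h\phi$ with $1/h=\lfloor N/(R^3\tau^*)\rfloor$, where $\tau^*$ is the longest duration of the type considered. Since $\tau^*\preceq N^{1/4}$, we have $h\preceq N^{-3/4}$, and (9) holds with $\tilde V=V$.

*Type (d).* Use orthonormal coordinates whose first vector is $e$. Put $\Lambda_0=R^{-1}\mathbb Z^d$, $\Lambda_1=\Lambda_0+e/(2R)$ and

$$f_i(z)=(2\pi R)^{-d}\sum_{\xi\in\Lambda_i,\ |\xi|\le R}\mathbb E\cos\{\xi\cdot(X-z)\},\qquad i=0,1.$$

By Poisson summation, the untruncated sum equals $\sum_{m\in\mathbb Z^d}(-1)^{im_1}f(z+2\pi Rm)$. Both $f$ and its Fourier transform decrease rapidly. Therefore $f_i$ and its first two derivatives are bounded uniformly in $k$, and on $\{|z|\le2R\}$ they agree with those of $f$ up to $O(1/N)$. We take

$$\tilde V(z)=\{f_0(z)-f_0(z+v)\}(\partial_ef_1)(z)\,e.$$

This field is a sum of $\preceq1$ terms $PQe$. Here $P$ and $Q$ are expectations of known sinusoids in $X-z$, with frequencies $\xi\in\Lambda_0$ and $\xi'\in\Lambda_1$. Direct calculation gives

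$$[Pe,(\partial_eQ)e]+[(\partial_eP)e,Qe]=\{(\xi\cdot e)^2-(\xi'\cdot e)^2\}\,PQe.$$

By the choice of the two lattices, the factor in braces has modulus at least $1/(4R^2)$. Hence

$$\tilde V=\sum_{j=1}^J[\mathbb E\phi_j(X-z),\mathbb E\chi_j(X-z)],$$

where $J\preceq1$ and the $\phi_j,\chi_j$ are known functions which, together with their first two derivatives, are $\preceq1$.

Let $m=\lfloor Ns^2/(4Jk^2R^3)\rfloor$ and $\kappa=s/m\preceq N^{-3/4}$. A *cycle* takes, for $j=1,\ldots,J$ in turn, $m$ steps with each of $\kappa\phi_j$, $\kappa\chi_j$, $-\kappa\phi_j$, $-\kappa\chi_j$. We use $s^{-2}$ cycles per unit of time, which respects the limit on the length of the block.

By the commutator formula, a cycle without noise maps $z$ to $z+s^2\tilde V(z)$ with an error $\preceq s^3$. This includes the Euler discretization error, which is $\preceq s\kappa$. A cycle has $\preceq N^{1/2}$ steps, so by (8) the partial sums of its noise are $\preceq s^2$. The Lipschitz constants of its mean steps add up to $\preceq s$.

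Thus the noisy and noiseless cycles stay at distance $\preceq s^2$, and their end points differ by the sum of the noise plus a term $\preceq s^3$. This is (9) with $h=s^2$. Q.E.D.

*Proof of Theorem 3.* Choose $\eta$ so small that Lemma 4 applies, (4) holds and $\varepsilon\le\delta/R$ for large $k$. Each epoch contains $R$ *rounds*. A round is a homing followed by a program drawn uniformly at random, independently of everything else. Reserve $\lfloor N/R^3\rfloor$ indices for the homing and for each of the $\ell$ possible moves. Put $\psi_n=0$ at unused indices and in the finitely many early epochs where the construction is not defined.

Call a round *regular* if the conclusion of Lemma 4 holds for its homing and for every move of every program, all programs being run on the data of that round. Regularity is determined by the data and the earlier draws. A round is irregular with probability at most $\exp\{-R+O(\log^2k)\}$, so almost surely all late rounds are regular. From now on we consider regular rounds with $k$ large.

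*Step 1: the programs start in a fixed ball.* For some $B$ and all $|z|\ge B$ we have $z\cdot\nabla f(z)\le0$ and $z\cdot\omega(z)\le-|z|/2$. By (7), homing either reduces $|Z|$ by $R/5$ or ends in the ball $\mathcal B=\{|z|\le B+1\}$. A program displaces $Z$ by at most $k^3$. Hence all late programs start in $\mathcal B$ and stay in $\{|z|\le R\}$, where (7) holds for all moves.

*Step 2: the true mode is never left.* Put $D(z)=\{f(\theta)-f(z)\}^{1/2}$. For small $r_0$, the set $\{D\le2r_0\}$ is a neighbourhood of $\theta$ on which $D$ is Lipschitz and comparable with both $|z-\theta|$ and $|\nabla f|$. Let $O=\{D<r_0\}$. On $\{D\le2r_0\}$, (7) gives the following upper bounds for the derivative of $D(y)$:

| Operation | Upper bound |
|---|---|
| homing | $-cD+C\delta$ |
| move (a) | $C\ell D+C\varepsilon$ |
| move (b) | $C\delta$ |
| move (c) | $C\varepsilon$ |
| move (d) | $CD^3+C\varepsilon$ |

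The last line uses $f(z)-f(z+v)\ge-D(z)^2$. This is where it matters that $\theta$ is a global mode.

A homing that starts in $O$ thus ends with $D\le C\delta$, and during it $D$ never exceeds its initial value by more than $C\delta$. While $D\le\sqrt\delta$, a move multiplies $\max(D,\delta)$ by at most $k^C$. A whole program therefore multiplies it by at most $\exp(C\log^2k)=N^{o(1)}$.

Consequently, once a late program ends in $O$, we have $|Z_n-\theta|\le n^{-a'+o(1)}$ from the end of the next homing onwards.

*Step 3: from any point of $\mathcal B$, some program ends in $O$.* Let $\mathcal C$ be the set of critical points. For $z\notin\mathcal C$, the time-one flow of $M\nabla f$ from $z$, regarded as a function of $M$, has a surjective derivative at $M=0$. The orbits of these flows in $\mathbb R^d\setminus\mathcal C$ are therefore open, so they are its connected components. Continuity and compactness now give the following statement.

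(S) Suppose that a compact set lies in one component, and that an open set meets this component. Then there is a fixed finite family of sequences of moves (a) such that, for large $k$, every point of the compact set is carried into the open set by one of them.

Next let $x_0\ne\theta$ be a critical point. Choose $e$ with $\partial_e^2f(x_0)\ne0$ and $v$ with $f(x_0+v)>f(x_0)$, and put $g=\partial_ef$. The fields (c) and (d) are of the form $\Phi ge$, and the two factors $\Phi$ have opposite signs at $x_0$. Along either move,

$$\frac{d}{dt}g(y)=\Phi(y)\,\partial_e^2f(y)\,g(y)+O(\varepsilon).$$

On a small ball of radius $r_1$ about $x_0$, one of the two moves is *repelling*, with $\Phi\,\partial_e^2f\ge c$. The other is *attracting*, with $\Phi\,\partial_e^2f\le-c$. We take $r_1$ so small that no other critical point is within $2r_1$ of $x_0$.

Both fields vanish at $x_0$. So there is an $r>0$ such that a path within $2r$ of $x_0$ stays in the ball for the next unit of time. We use one $r$ for all critical points, small enough that the $r$-ball about $\theta$ lies in $O$.

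Suppose that $|Z-x_0|\le r$. One of the two moves $\pm\delta e$ makes $|g|\ge c\delta$. Since $\varepsilon=o(\delta)$, the repelling move then makes $|g|$ grow exponentially as long as the path is in the ball. As $\log(1/\delta)=O(k)$, there is a first integer $\tau\le k^2$, $\tau\ge1$, with $|y(\tau)-x_0|>r$. The repelling move of this duration ends in the compact shell $\{r/2\le|z-x_0|\le3r_1/2\}$.

If $d\ge2$, then $\mathbb R^d\setminus\mathcal C$ is connected. Apply (S) to these shells and to the part of $\mathcal B$ at distance at least $r$ from $\mathcal C$. In every case we reach $O$.

If $d=1$, we cross the critical points between $Z$ and $\theta$ one at a time. By (S) we come within $r$ of the next one, $x_0$. The attracting move of duration $k^2$ gives $|Z-x_0|\le C\varepsilon$. We then apply the move (b) that points towards $\theta$. The repelling move preserves the sign of $g$, and so it leaves $x_0$ on the side of $\theta$. After finitely many crossings, (S) takes us into $O$.

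In both cases the number of moves is bounded, and $M,e,v$ come from a fixed finite set. So these sequences of moves are programs when $k$ is large.

*Conclusion.* Given the data and the earlier draws, each late round ends in $O$ with probability at least $\exp(-C\log^2k)$. Epoch $k$ has $R$ rounds, so these probabilities have an infinite sum. By the conditional Borel–Cantelli lemma, infinitely many programs end in $O$. Step 2 now gives (5). Q.E.D.

### The lower bound

*Proof of Theorem 4.* The notation of the preceding proof is no longer in force. By lowering $a$, while keeping it above its threshold, we may assume that $a<1/2$ and that (5) holds with $o$ in place of $O$. Put $\delta_n=n^{-a}$. Note that $\sum\delta_n^4<\infty$.

*The densities.* Let $f$ be proportional to $\exp\{-(1+|x|^2)^{1/2}\}$. Choose a smooth $g$, with compact support not containing $0$ and with $\int g=0$, such that $f+g$ is a positive member of $\mathcal S$ whose global mode is not $0$. To get one, add a thin spike higher than $f(0)$, remove its mass elsewhere, and perturb slightly so that the critical points are nondegenerate and have distinct heights.

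Put $p_t=f+tg$ and $q_j=f+t_0\partial_jg$. For small $t_0>0$, the $p_t$ with $0\le t\le t_0$ and the $q_j$ are unimodal members of $\mathcal S$ with mode $0$.

Let $Z_1$ be standard normal and independent of everything else. Call a density *good* if $|Z_n|\le\delta_n$ eventually, almost surely. By Fubini's theorem, for almost every schedule the densities $f,q_1,\ldots,q_d$ and almost all $p_t$ with $t\le t_0$ are good. Fix such a schedule. We show that $P\{Z_n\to0\}>0$ under $p_1$. Another application of Fubini's theorem then proves the theorem.

*Linearization.* Let $p$ be one of the $q_j$ or one of the $p_t$, $0\le t\le1$. For $|z|\le1$, the ratio $p(u+z)/f(u)$ lies between two positive constants, and the first two derivatives of $p$ at $u+z$ are bounded by $Cf(u)$. Also $\log p$ has a bounded Hessian.

Put $A_n(p)=\int\psi_np$, and let $B_n(p)$ be the matrix with columns $A_n(\partial_jp)$. Let $\Sigma_n$ be the covariance matrix of $\psi_n(U)$ when $U$ has density $f$. Write $\|w\|_n^2=w^T\Sigma_nw$ and $\sigma_n^2=\operatorname{tr}\Sigma_n\le C/n$. If $\int q=0$ and $|q|\le Cf$, the Cauchy–Schwarz inequality gives $|w\cdot A_n(q)|\le C\|w\|_n$.

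Given the past, $U_n=X_n-Z_n$ has density $p(\cdot+Z_n)$. Taylor's formula therefore shows that, when $|Z_n|\le1$,

$$Z_{n+1}=T_nZ_n+A_n+r_n+\zeta_n,\qquad T_n=I+B_n,$$

where

$$|B_n^Tw|\le C\|w\|_n,\qquad|w\cdot r_n|\le C|Z_n|^2\|w\|_n. \tag{10}$$

The $\zeta_n$ are martingale differences with $|\zeta_n|\le Cn^{-1/2}$. The conditional variance of $w\cdot\zeta_n$ lies between $c\|w\|_n^2$ and $C\|w\|_n^2$.

Fix $n_0$ such that $|B_n|\le1/2$ for all $n\ge n_0$ and all these $p$. Define $\Pi_{i,n}=T_{n-1}\cdots T_i$ and

$$m_{n+1}=T_nm_n+A_n,\quad m_{n_0}=0;\qquad W_{n+1}=T_nW_nT_n^T+\Sigma_n,\quad W_{n_0}=I.$$

For $n_0\le N\le n$ and a unit vector $w$, put $w_i=\Pi_{i,n}^Tw$ and $v^2=\sum_{i=N}^{n-1}\|w_{i+1}\|_i^2$. Then $w^TW_nw=w_N^TW_Nw_N+v^2$ and

$$w\cdot(Z_n-m_n)=w_N\cdot(Z_N-m_N)+\sum_{i=N}^{n-1}w_{i+1}\cdot(r_i+\zeta_i). \tag{11}$$

Since $w_i-w_{i+1}=B_i^Tw_{i+1}$, (10) yields

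$$|w_i|\le|w_N|+C\sqrt i\,v,\qquad N\le i\le n. \tag{12}$$

Taking $N=n_0$, we get

$$|\Pi_{i,n}|\le C\sqrt{i\,|W_n|}. \tag{13}$$

*Step 1: if $p$ is good, then $|m_n|+|W_n|^{1/2}=O(\delta_n)$.* Let $\eta<1/4$ be small and positive. Choose $N$ such that $\sum_{i\ge N}\delta_i^4\le\eta^2$ and the event $\Omega=\{|Z_i|\le\delta_i\text{ for all }i\ge N\}$ has probability greater than $1-\eta$. Until the end of this step, constants do not depend on $\eta,N,n,w$.

Let $M=\sum_{i=N}^{n-1}w_{i+1}\cdot\zeta_i$. From the first $i\ge N$ with $|Z_i|>\delta_i$ onwards, replace $\zeta_i$ in this sum by an independent centred copy of $\psi_i(U)$. Put $x=w\cdot m_n+w_N\cdot(Z_N-m_N)$. By (10), (11) and the Cauchy–Schwarz inequality,

$$|x+M|\le\delta_n+C\eta v\quad\text{on }\Omega. \tag{14}$$

By Chebyshev's inequality, $|x|\le\delta_n+Cv$ on a part of $\Omega$ of probability at least $1/2$.

On the other hand, $x$ cannot be too concentrated. With $\varphi$ the normal density, the joint density of $(Z_1,U_1,\ldots,U_{N-1})$ is

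$$\varphi(z)\prod_{i<N}p\Big(u_i+z+\sum_{j<i}\psi_j(u_j)\Big). \tag{15}$$

Its logarithm has a Hessian in $z$ bounded by $CN$. A density on the line whose logarithm has second derivative at least $-CN$ is bounded by a constant times $\sqrt N$. Also $Z_N-Z_1$ is a function of the $U_i$. Conditioning on the $U_i$ and on the part of $Z_1$ orthogonal to $w_N$, we see that $x$ has a density bounded by $C\sqrt N/|w_N|$.

It follows that $|w_N|\le C\sqrt N(\delta_n+v)$. By (12), the increments of $M$ are then at most $C(\delta_n+v)$.

Suppose that $v\ge\delta_n$. Given the past at time $N$, the second moment of $M$ is at least $cv^2$. Its fourth moment is at most $Cv^4$, by Rosenthal's inequality for martingales (Hall and Heyde 1980). The Paley–Zygmund inequality gives $P\{|x+M|\ge c_1v\}\ge c_1$ for a constant $c_1>0$. If $\eta$ is small enough, comparison with (14) shows that $v\le2\delta_n/c_1$.

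So in all cases $v\le C\delta_n$ and $|w_N|\le C\sqrt N\delta_n$, and $|x|\le C\delta_n$ at some point of $\Omega$. Since $N$ is fixed, the claim follows.

*Step 2: a polynomial bound for complex $t$.* The matrices $T_n(t)=I+B_n(f)+tB_n(g)$, and hence $\Pi_{i,n}(t)$ and $m_n(t)$, are polynomials in $t$. We claim that there is a number $b>0$ such that, for every $L$,

$$|\Pi_{i,n}(t)|\le C_Ln^b,\qquad|t|\le L,\quad n_0\le i\le n. \tag{16}$$

In this step $T_n$ and $W_n$ without an argument refer to $t=0$.

Let $Y_n$ be the matrix with columns $\{m_n(q_j)-m_n(f)\}/t_0$. For good $p$, Step 1 gives $m_{n+1}-m_n=A_n+O(\sigma_n\delta_n)$. Therefore

$$Y_n=O(\delta_n),\qquad B_n(g)=Y_{n+1}-Y_n+O(\sigma_n\delta_n). \tag{17}$$

Let first $d=1$. Put

$$s_l=\log\frac{W_{l+1}}{T_l^2W_l}\ge\frac{\sigma_l^2}{W_{l+1}}\ge\frac{c\sigma_l^2}{\delta_l^2},\qquad S=\sum_{l=i}^{n-1}s_l.$$

Then $\Pi_{i,n}(0)^2=(W_n/W_i)e^{-S}$. By (17) and $\sum\delta_l^4<\infty$,

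$$\Big|\sum_{l=i}^{n-1}B_l(g)\Big|\le C+C\sum_{l=i}^{n-1}\sqrt{s_l}\,\delta_l^2\le C+C\sqrt S.$$

The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ gives

$$|T_l(t)/T_l|\le\exp\{B_l(g)\operatorname{Re}t+C_L\sigma_l^2\},$$

and $C_L\sigma_l^2\le s_l/4$ for large $l$. Hence

$$|\Pi_{i,n}(t)|\le C_L(W_n/W_i)^{1/2}\exp(-S/4+CL\sqrt S).$$

The exponential is bounded in $S$, $W_n$ is bounded, and $W_i\ge c/i$ by (13) with $n=i$. This proves (16).

Let now $d\ge2$, so that $a>3/8$. From the recursion for $W_n$ and Step 1,

$$\log\frac{\det W_{n+1}}{\det W_n}\ge\operatorname{tr}(W_{n+1}^{-1}\Sigma_n)+2\log|\det T_n|\ge\frac{c\sigma_n^2}{\delta_n^2}-C\sigma_n\ge\sigma_n-C\delta_n^2.$$

Since $\det W_n$ is bounded, $\sum_{i<n}\sigma_i\le Cn^{1-2a}$. Summing over dyadic blocks gives $\sum_{i\ge l}\sigma_i\delta_i\le Cl^{1-3a}$.

For large $n$, the matrix $P_n=I+tY_n$ and its inverse have norm at most $2$. By (17),

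$$P_{n+1}^{-1}T_n(t)P_n=T_n+E_n,\qquad|E_n|\le C_L\sigma_n\delta_n.$$

By (13), every product of consecutive $T_i$ with indices below $n$ has norm at most $H=Cn^{1/2-a}$. Choose $\kappa>1$ with $\kappa(1/2-a)<3a-1$, which is possible because $a>3/8$. For $l\ge n^{1/\kappa}$ and $n$ large, the discrete Gronwall inequality gives

$$|\Pi_{l,n}(t)|\le4H\exp\Big(H\sum_{i\ge l}|E_i|\Big)\le n.$$

Now split the interval $[i,n]$ at $n_1=\lceil n^{1/\kappa}\rceil$, $n_2=\lceil n_1^{1/\kappa}\rceil$, and so on, until the indices fall below a bound depending on $L$. The logarithms of these points decrease geometrically. Multiplying the estimates gives (16), with $b$ depending only on $\kappa$.

*Step 3: extrapolation to $t=1$.* Let $h_n(t)$ be the vector formed by all the entries of $m_n(t)$, $\Pi_{n_0,n}(t)$ and $\Pi_{i+1,n}(t)\Sigma_i^{1/2}$, $n_0\le i<n$. It is a polynomial in $t$. For $0\le t\le1$,

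$$|h_n(t)|^2=|m_n(t)|^2+\operatorname{tr}W_n(t).$$

By (16), $|h_n(t)|\le C_Ln^{b+1}$ for $|t|\le L$. By Step 1, there is a set $\Gamma\subset[0,t_0]$ of positive measure $|\Gamma|$ on which $|h_n(t)|\le C\delta_n$ for all $n$.

Let $L\ge2$ and $j=\lceil(b+2)\log n/\log L\rceil$. By Cauchy's estimates, the Taylor polynomial of degree $j$ of $h_n$ approximates it on $[0,1]$ within $C_L/n$. Remez's inequality states that

$$\sup_{[0,1]}|Q|\le(4/|\Gamma|)^j\sup_\Gamma|Q|$$

for real polynomials $Q$ of degree $j$ (see Borwein and Erdélyi 1995). Apply it to the scalar products of the Taylor polynomial with unit vectors. We obtain $|h_n(1)|\le C_L\delta_nn^{C/\log L}$, where $C$ does not depend on $L$. As $L$ is arbitrary, under $p_1$ we have

$$|m_n|+|W_n|^{1/2}=o(n^{-a_1})\quad\text{for every }a_1<a. \tag{18}$$

*Step 4: the trap.* We work under $p_1$, and fix $a_1<a$ above the threshold of the theorem. There are $a_2\in(1/4,a_1]$, a constant $C$ and arbitrarily large $N$ such that

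$$|\Pi_{N,n}|\,N^{-a_1}\le Cn^{-a_2}\quad\text{for all }n\ge N. \tag{19}$$

For $d\ge2$, this follows from (13) and (18) with $a_2=2a_1-1/2$. For $d=1$, the positive sequence $|\Pi_{n_0,n}|n^{a_1}$ tends to zero by (18). We take $a_2=a_1$, and let $N$ be an index at which this sequence is at least as large as at all later indices.

Fix $a_3\in(1/4,a_2)$ and a large $N$ satisfying (19). By (15), $Z_N$ has a positive density, so the event $|Z_N|\le N^{-a_1}$ has positive probability. Condition on it, and let $\tau$ be the first $n\ge N$ with $|Z_n|>n^{-a_3}$.

Consider (11) on $\{\tau\ge n\}$, with $w$ a coordinate vector. By (18) and (19), $m_n$ and the initial term are $O(n^{-a_2})$. By (10), the terms $r_i$ contribute at most

$$C\Big(\sum_ii^{-4a_3}\Big)^{1/2}|W_n|^{1/2}=O(n^{-a_1}).$$

So for large $N$, $\tau=n$ is possible only if one of the $d$ martingale sums, stopped at $\tau$, exceeds $cn^{-a_3}$ in modulus.

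By (4), (13) and (18), such a martingale has increments at most $Cn^{-a_1}$ and total conditional variance at most $Cn^{-2a_1}$. Bernstein's inequality for martingales (Freedman 1975) gives

$$P\{\tau=n\mid|Z_N|\le N^{-a_1}\}\le2d\exp(-cn^{a_1-a_3}).$$

The sum of these bounds over $n\ge N$ is less than one when $N$ is large. Hence, with positive probability, $\tau=\infty$ and $Z_n\to0$. The origin is a local maximum of $p_1$ that is not global. Q.E.D.

## RÉSUMÉ

On étudie les récurrences $Z_{n+1}=Z_n+\psi_n(X_n-Z_n)$, qui ne gardent du passé que l'estimateur lui-même. L'une d'elles converge presque sûrement vers un mode global de toute densité höldérienne. Sur une classe de densités invariante par translation et vérifiant $\int f\log^+f<\infty$, tout paramètre de position estimable s'obtient de cette façon. Pour la classe régulière $\mathcal S$, des pas d'ordre $n^{-1/2}$ au plus et des fonctions $\psi_n$ éventuellement tirées au hasard, l'exposant optimal de la vitesse presque sûre vaut $1/4$ si $d=1$, et il est compris entre $1/4$ et $3/8$ si $d\ge2$.

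## REFERENCES

Abdelgalil, M., Krstic, M., and Poveda, J.I. (2026). Stochastic Lie-bracket approximations for zeroth-order optimization on manifolds. arXiv:2609.38069.

Abraham, C., Biau, G., and Cadre, B. (2003). Simple estimation of the mode of a multivariate density. *Canad. J. Statist.*, 31, 23–34.

Agrachev, A., Baryshnikov, Yu., and Sarychev, A. (2016). Ensemble controllability by Lie algebraic methods. *ESAIM Control Optim. Calc. Var.*, 22, 921–938.

Arias-Castro, E., Qiao, W., and Zheng, L. (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Statist.*, 16, 2774–2795.

Borwein, P., and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer, New York.

Cover, T.M. (1969). Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 40, 828–835.

Dearborn, K., and Frongillo, R. (2020). On the indirect elicitability of the mode and modal interval. *Ann. Inst. Statist. Math.*, 72, 1095–1108.

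Devroye, L. (1979). Recursive estimation of the mode of a multivariate density. *Canad. J. Statist.*, 7, 159–167.

Dippon, J., and Fabian, V. (1994). Stochastic approximation of global minimum points. *J. Statist. Plann. Inference*, 41, 327–347.

Dürr, H.-B., Stanković, M.S., Ebenbauer, C., and Johansson, K.H. (2013). Lie bracket approximation of extremum seeking systems. *Automatica*, 49, 1538–1552.

Freedman, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.*, 3, 100–118.

Fritz, J. (1973). Stochastic approximation for finding local maxima of probability densities. *Studia Sci. Math. Hungar.*, 8, 309–322.

Gelfand, S.B., and Mitter, S.K. (1991). Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.*, 29, 999–1018.

Hall, P., and Heyde, C.C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

Heinrich, C. (2014). The mode functional is not elicitable. *Biometrika*, 101, 245–251.

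Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.*, 11, 649–660.

Kushner, H.J. (1987). Asymptotic global behavior for stochastic approximation and diffusions with slowly decreasing noise effects: global minimization via Monte Carlo. *SIAM J. Appl. Math.*, 47, 169–185.

Li, J.-S., and Khaneja, N. (2009). Ensemble control of Bloch equations. *IEEE Trans. Automat. Control*, 54, 528–536.

Maryak, J.L., and Chin, D.C. (2008). Global random optimization by simultaneous perturbation stochastic approximation. *IEEE Trans. Automat. Control*, 53, 780–783.

Mauhart, M., and Michor, P.W. (1992). Commutators of flows and fields. *Arch. Math. (Brno)*, 28, 229–236.

Mizoguchi, R., and Shimura, M. (1976). Nonparametric learning without a teacher based on mode estimation. *IEEE Trans. Comput.*, C-25, 1109–1117.

Tsybakov, A.B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems Inform. Transmission*, 26, 31–37.

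Yakowitz, S. (1993). A globally convergent stochastic approximation. *SIAM J. Control Optim.*, 31, 30–40.
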